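# A Tempered Proximal Method for Absolute Value Equations with Arbitrary Singular Values and a Perturbed Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ with no assumption on the singular values $\sigma_i$ of $A$, when each component of $b$ carries independent Gaussian noise of standard deviation $s$. Let $R\ge s$, let $d_i=\max\{0,1-\sigma_i\}$, and let $Q$ be the maximum of $\prod_i(1+4Rd_iw_i/s)$ over nonnegative unit vectors $w$. We prove that the expected number of solutions of norm at most $R$ is at most $Q$. A randomized algorithm finds all of these solutions exactly, with high probability. Its expected cost in the real-number model is $Q$ times a polynomial in the dimension and in logarithms of the parameters. For every $d$ with $k$ nonzero entries, the bound on the number of solutions is attained up to absolute constants, provided $R/s$ exceeds a fixed multiple of $\sqrt k$. The upper bounds extend, with approximate solutions, to randomly perturbed Lipschitz variational inequalities on compact convex sets.

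***Keywords**: Absolute value equation, singular value, smoothed complexity, proximal point, simulated tempering*

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, where the absolute value is taken componentwise.

Mangasarian (2007) showed that deciding the solvability of (1) is NP-hard. Mangasarian and Meyer (2006) showed that (1) can have $2^n$ isolated solutions, and that it has exactly one if the singular values of $A$ exceed 1. Hladík et al. (2024) survey the subject.

Much of the algorithmic work aims at weaker hypotheses on these singular values. The generalized Newton method of Mangasarian (2009) was shown to converge globally under the condition $\|A^{-1}\|<1/4$. The smoothing Newton methods of Caccetta, Qu and Zhou (2011) and Yong (2016) ask only for $\|A^{-1}\|<1$. In the related setting of symmetric cone programming, Dai et al. (2026) obtained a polynomial iteration bound for a smoothing Newton method.

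The threshold 1 is where convexity ends. The solutions of (1) are the zeros of $\|Ax-b\|^2-\|x\|^2$ on the polyhedron $Ax-b\ge|x|$, where this function is nonnegative. Each singular value below 1 gives its Hessian a negative eigenvalue. Pardalos and Vavasis (1991) proved that quadratic programming is NP-hard with a single negative eigenvalue. Vavasis (1992) gave an approximation scheme that is polynomial in the inverse accuracy when the number of negative eigenvalues is fixed. For a general matrix, Rohn (2012) computes all solutions of (1) by visiting the $2^n$ orthants.

In the smoothed analysis of Spielman and Teng (2004), arbitrary data are perturbed slightly at random. In this framework Beier and Vöcking (2006) related exact discrete optimization to pseudopolynomial algorithms, and Kelner and Nikolova (2007) treated quasi-concave minimization of fixed rank.

In this paper we determine the cost of singular values below 1 when $A$ is arbitrary and only the right-hand side is perturbed, $b\sim N(\bar b,s^2I)$. Call $d_i=\max\{0,1-\sigma_i\}$ the *defects* of $A$, and define

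$$M(a)=\max\Big\{\prod_i(1+a_iw_i):\ w\ge0,\ \|w\|\le1\Big\},\qquad Q=M(4Rd/s). \tag{2}$$

We prove the following.

(i) For $R\ge s$, the expected number of solutions with $\|x\|\le R$ is at most $Q$. With probability at least $1-\eta$, all of them are computed exactly. The expected number of real operations is $Q$ times a polynomial in $n$, $\ln(R/s)$, $\ln(2+\|A\|)$ and $\ln(1/\eta)$ (Theorem 5.4).

(ii) For any $k$ nonzero defects and $R\ge2^{17}s\sqrt k$, some equation of order at most $k\log_2(R/s)$ with these defects has at least $\frac12M(2^{-16}Rd/s)$ such solutions in expectation (Theorem 6.1). Thus (i) is optimal for listing solutions, up to polynomial factors and a constant factor in the noise level.

(iii) For a fixed number $k\ge2$ of defects, even deciding solvability takes time $(R/s)^{\Omega(k)}$, under the randomized exponential time hypothesis (Theorem 6.2).

If $k$ singular values are below 1, then $Q\le(1+4R/(s\sqrt k))^k$. The cost is then polynomial in $n$ and $R/s$ for fixed $k$, and no spectral gap is needed. Also $Q\le\exp(4R\|d\|/s)$ always holds. So the cost remains polynomial with *all* singular values below 1, provided $\|d\|=O((s/R)\ln n)$. If $\sigma_{\min}(A)\ge1-\delta$ and the noise has relative size $\alpha=s\sqrt n/R$, then $Q\le e^{4\delta n/\alpha}$. To our knowledge no bounds of this kind were known.

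A subdivision of the $k$ defective directions costs a factor exponential in $k$, however small the defects are. We avoid this by running a random walk over Gaussian smoothings of a proximal residual. Its total mass is small on average over $b$, and every solution is joined to its starting state by a channel of small electrical resistance. The ingredients are classical: the resolvent of Minty (1962), the simulated tempering of Marinari and Parisi (1992), and the relation between resistance and commute times (Chandra et al., 1996).

Section 2 collects auxiliary results. Section 3 studies the proximal residual, Section 4 states the algorithm, and Section 5 analyzes it. Section 6 gives the lower bounds, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_D^2=z^TDz$, and $a_+=\max\{a,0\}$. The size of a set $X$ is $\#X$. Upper bounds refer to the real-number model, in which arithmetic, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian samples have unit cost. A singular value decomposition $A=U\Sigma V^T$ is taken as given.

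## 2. Preliminaries

**Proposition 2.1** (Mangasarian and Meyer, 2006). If all singular values of $A$ exceed 1, then (1) has exactly one solution for each $b$.

**Lemma 2.1** Let $a,a'\ge0$. Then $M(a)\le e^{\|a\|}$ and $M(a+a')\le M(a)M(a')$. If $a$ has at most $k$ nonzero entries, then $M(a)\le(1+\|a\|/k)^k$.

**Proof** We have $\sum_i a_iw_i\le\|a\|$. The three claims follow from $1+t\le e^t$, from $1+t+t'\le(1+t)(1+t')$ for $t,t'\ge0$, and from the arithmetic-geometric mean inequality. ∎

The integral in the next lemma is, up to scaling, the Wills functional (Hadwiger, 1975). For ellipsoids, Mourtada (2023) determined its logarithm up to constant factors. We need a bound in product form.

**Lemma 2.2** If $Y\subset\mathbb R^n$ is an ellipsoid with semi-axes $a_i>0$, then

$$(2\pi)^{-n/2}\int e^{-\operatorname{dist}(p,Y)^2/2}\,dp\le M(2a).$$

**Proof** We may take $Y=\{y:\sum y_i^2/a_i^2\le1\}$. For $\lambda>0$ put $\theta_i=a_i^2/(\lambda+a_i^2)$. For $y\in Y$, minimizing coordinate by coordinate gives

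$$\|p-y\|^2\ge\sum_i\big[(p_i-y_i)^2+\lambda y_i^2/a_i^2\big]-\lambda\ge\sum_i(1-\theta_i)p_i^2-\lambda .$$

So the quantity to be bounded is at most $e^{\lambda/2}\prod_i(1-\theta_i)^{-1/2}$.

By continuity we can choose $\lambda$ with $\lambda=\sum\theta_i$. Then $w_i=\sqrt{\theta_i/\lambda}$ defines a unit vector, and $a_iw_i=\theta_i/\sqrt{1-\theta_i}$. On $[0,1]$ we have $e^{\theta/2}\le1+\theta\le\sqrt{1-\theta}+2\theta$. Hence

$$\prod_i\frac{e^{\theta_i/2}}{\sqrt{1-\theta_i}}\le\prod_i(1+2a_iw_i)\le M(2a).\qquad∎$$

The following two facts are standard for finite networks (Lyons and Peres, 2016). We include proofs for a general state space. An *excursion* is a run of a Markov chain from a state $o$ up to the first positive time at which it is at $o$.

**Lemma 2.3** Let the Markov kernel $P$ be reversible with respect to a finite measure $\mu$ on $\Omega$, and let $\mu(\{o\})=1$.

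(i) The expected length of an excursion is at most $\mu(\Omega)$.

(ii) Let $B\not\ni o$ be measurable. Let $g(y)$ be the probability that the chain started at $y$ reaches $B$ before $o$, counting time zero. Then an excursion visits $B$ with probability

$$\mathcal E(g)=\frac12\iint(g(y)-g(y'))^2\,\mu(dy)P(y,dy').$$

**Proof** (i) Let $\mathbb P_\mu$ be the path measure with initial measure $\mu$. By reversibility, the expected length is

$$\sum_{m\ge0}\mathbb P_\mu(X_0=o,\ X_1,\dots,X_m\ne o)=\sum_{m\ge0}\mathbb P_\mu(X_0,\dots,X_{m-1}\ne o,\ X_m=o).$$

The events on the right are disjoint, so the sum is at most $\mu(\Omega)$.

(ii) We have $g(o)=0$, $g=1$ on $B$, and $g=Pg$ elsewhere. Hence

$$\mathcal E(g)=\int g\,(g-Pg)\,d\mu=\int_B(g-Pg)\,d\mu .$$

Since $\int(g-Pg)\,d\mu=0$, this equals $Pg(o)$, which is the stated probability. ∎

## 3. Properties of the Proximal Residual

We treat (1) as a case of the variational inequality

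$$t\in K,\qquad(F(t)-c)^T(t'-t)\ge0\quad\text{for all }t'\in K. \tag{3}$$

Its solution set is denoted by $\operatorname{Sol}(c)$. The following assumption is in force in Sections 3 to 5.

**Assumption 3.1** The set $K$ is a nonempty closed convex subset of $\{\|t\|\le R\}$. The map $F$ is $L$-Lipschitz on $K$. The matrix $D$ is symmetric, $D\succeq\gamma I$ with $\gamma>0$, and

$$(F(t)-F(t'))^T(t-t')\ge-(t-t')^TD(t-t')\qquad(t,t'\in K). \tag{4}$$

We write $\Lambda=L+2\|D\|$. An *evaluation* means one value of $F$, two projections onto $K$, and $O(n^2)$ further operations.

**Lemma 3.1** Let $K=\{\|t\|\le R\}$, $F(t)=\Sigma t-U^T|Vt|$ and $c=U^Tb$. Then $F$ is $(1+\|A\|)$-Lipschitz, and (4) holds for every $D\succeq\operatorname{diag}(d)$. If $x$ solves (1) and $\|x\|\le R$, then $V^Tx\in\operatorname{Sol}(c)$.

**Proof** The map $t\mapsto U^T|Vt|$ is nonexpansive, and $\Sigma-I\succeq-\operatorname{diag}(d)$. Equation (1) reads $F(V^Tx)=c$. ∎

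Let $G(t)=F(t)+2Dt$. Let $J(p)$ denote the solution of (3) with $G$ and $p$ in place of $F$ and $c$. It can be computed by the ellipsoid method for fixed points of Sikorski, Tsay and Woźniakowski (1993).

**Lemma 3.2** The point $J(p)$ exists and is unique. For $0<\zeta\le R\|D\|^{1/2}$, a deterministic procedure with input $p$ returns $\tilde J(p)\in K$ with $\|\tilde J(p)-J(p)\|_D\le\zeta$. It uses $O\big(n^2\ln(2\Lambda R\|D\|^{1/2}/(\gamma\zeta))\big)$ evaluations.

**Proof** The map $G$ is $\gamma$-strongly monotone and $\Lambda$-Lipschitz on $K$. Let $\Pi$ be the projection onto $K$, and define

$$\Psi(z)=\Pi\big(\Pi z-\gamma\Lambda^{-2}(G(\Pi z)-p)\big).$$

This is a contraction with factor at most $1-\omega$, where $\omega=\gamma^2/(2\Lambda^2)$. Its fixed points are exactly the solutions defining $J(p)$, which gives existence and uniqueness.

Put $\zeta'=\zeta/\|D\|^{1/2}$. Run the central-cut ellipsoid method from the ball of radius $2R$ about the origin. If the current center $z$ satisfies $\|z-\Psi(z)\|\le\omega\zeta'$, return $\Psi(z)$, which is within $\zeta'$ of $J(p)$.

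Otherwise keep the half-space $\{y:(z-\Psi(z))^T(y-z)\le0\}$. Nonexpansiveness gives

$$(z-\Psi(z))^T(z-J(p))\ge\tfrac12\|z-\Psi(z)\|^2 .$$

So this half-space contains the ball of radius $\omega\zeta'/2$ about $J(p)$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$, and the bound follows. ∎

**Remark 3.1** In the setting of Lemma 3.1, take $D=\operatorname{diag}(d)+\gamma I$. Then $x=VJ(p)$ solves

$$\big(A+U(2D+\lambda I)V^T\big)x-|x|=Up,$$

where $\lambda\ge0$ is the multiplier of the ball constraint. The singular values of this matrix exceed 1. Apart from one scalar, the subproblem is therefore an equation of the class treated by Caccetta, Qu and Zhou (2011) and Yong (2016).

Define the *proximal residual*

$$h_c(u)=u-J(c+2Du),\qquad u\in\mathbb R^n .$$

**Theorem 3.1** The zeros of $h_c$ are the points of $\operatorname{Sol}(c)$, and $h_c$ is nonexpansive in $\|\cdot\|_D$.

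**Proof** The first claim holds because $G(u)-(c+2Du)=F(u)-c$ for $u\in K$. For the second, let $t=J(c+2Du)$ and $t'=J(c+2Du')$. Adding their variational inequalities and using (4), we obtain

$$2(u-u')^TD(t-t')\ge(G(t)-G(t'))^T(t-t')\ge\|t-t'\|_D^2 .$$

This is equivalent to $\|(u-u')-(t-t')\|_D\le\|u-u'\|_D$. ∎

Now let $c$ be random with a continuous density $\rho$, and put

$$W=\int\max_{t\in K}\rho(p-2Dt)\,dp\ \ge1 .$$

**Theorem 3.2** For every measurable $J':\mathbb R^n\to K$ and every integrable $\psi\ge0$,

$$\mathbb E\int\psi\big(u-J'(c+2Du)\big)\,du\le W\int\psi .$$

**Proof** We use Tonelli's theorem and two translations. For fixed $u$, replace $c$ by $p=c+2Du$. Then, for fixed $p$, replace $u$ by $z=u-J'(p)$. The left side becomes

$$\int\psi(z)\int\rho\big(p-2Dz-2DJ'(p)\big)\,dp\,dz .$$

Since $J'(p)\in K$, the inner integral is at most $W$. ∎

Let $\varphi_\tau$ be the density of $N(0,\tau D^{-1})$, so that $\varphi_\tau(z)=\varphi_\tau(0)\exp(-\|z\|_D^2/(2\tau))$.

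**Theorem 3.3** $\mathbb E\,\#\operatorname{Sol}(c)\le W$.

**Proof** Let $t_1,\dots,t_m$ be distinct solutions. By Theorem 3.1,

$$\varphi_\tau(h_c(u))\ge\max_i\varphi_\tau(u-t_i).$$

The integral of the right side tends to $m$ as $\tau\downarrow0$. Thus $\#\operatorname{Sol}(c)\le\liminf_{\tau\downarrow0}\int\varphi_\tau(h_c(u))\,du$. Now apply Fatou's lemma and Theorem 3.2. ∎

**Lemma 3.3** Let $c\sim N(\bar c,s^2I)$ and $D=D_0+\gamma I$, where $D_0\succeq0$ has eigenvalues $d_1,\dots,d_n$. Then

$$W\le Q\,e^{4\gamma R\sqrt n/s}\qquad\text{and}\qquad W\le(1+4R\|D\|/s)^n .$$

**Proof** After a change of variables, $W$ is the normalized integral of Lemma 2.2 with $2DK/s$ in place of $Y$. This set lies in an ellipsoid with semi-axes $a_i=2R(d_i+\gamma)/s$, so $W\le M(2a)$. The first bound follows from Lemma 2.1, and the second from $w_i\le1$ in (2). ∎

## 4. Algorithm

The method uses a sequence of smoothing parameters $\tau_0>\dots>\tau_N$. Unlike a continuation method, it may increase the parameter as well as decrease it, which lets it leave dead ends. Its states are a root $o$ and the pairs $(j,u)$ with $0\le j\le N$ and $u\in\mathbb R^n$.

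**Algorithm 4.1**

**Step 0.** Choose $\varepsilon\in(0,R]$, $\eta\in(0,1/2]$ and a number $\bar W\ge W$. Set

$$\tau_0=\|D\|R^2,\qquad N=\Big\lceil n\log_2\frac{2n\tau_0}{\gamma\varepsilon^2}\Big\rceil,\qquad\tau_j=2^{-j/n}\tau_0,\qquad\zeta=\sqrt{\tau_N/n}.$$

With $\tilde J$ from Lemma 3.2, define

$$\psi_\tau(z)=\varphi_\tau(0)\exp\Big(-\frac{(\|z\|_D-\zeta)_+^2}{2\tau}\Big),\qquad q_j(u)=\psi_{\tau_j}\big(u-\tilde J(c+2Du)\big).$$

Start at $o$ with an empty list.

**Step 1.** Choose $\iota\in\{-1,+1\}$ uniformly.

(a) If the state is $o$ and $\iota=+1$, draw $v$ from $\varphi_{\tau_0}$. Move to $(0,v)$ with probability $\min\{1,q_0(v)/\varphi_{\tau_0}(v)\}$.

(b) If the state is $(0,u)$ and $\iota=-1$, move to $o$ with probability $\min\{1,\varphi_{\tau_0}(u)/q_0(u)\}$.

(c) If the state is $(j,u)$ and $j'=j+\iota$ lies in $\{0,\dots,N\}$, draw $v$ from $\varphi_{|\tau_j-\tau_{j'}|}(\cdot-u)$. Move to $(j',v)$ with probability $\min\{1,q_{j'}(v)/q_j(u)\}$.

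In all other cases the state is unchanged.

**Step 2.** If the state is $(N,u)$, append $u$ to the list. If the state is $o$, one excursion is complete. Stop after $\lceil32(N+1)\ln(\bar W/\eta)\rceil$ excursions, and otherwise go to Step 1.

## 5. Convergence Analysis

**Lemma 5.1** Let $0\le j\le N$.

(i) For every $t^*\in\operatorname{Sol}(c)$ and every $u$, we have $q_j(u)\ge\varphi_{\tau_j}(u-t^*)$.

(ii) The integral $\int q_j$ is finite for every $c$, and $\mathbb E\int q_j\le eW$.

**Proof** (i) Theorem 3.1 and Lemma 3.2 give $\|u-\tilde J(c+2Du)\|_D\le\|u-t^*\|_D+\zeta$.

(ii) The integral is finite because $\tilde J$ is bounded. For $r\ge0$ we have $r^2\le(1+1/n)(r-\zeta)_+^2+(1+n)\zeta^2$, and so

$$(r-\zeta)_+^2\ge\frac{n}{n+1}r^2-n\zeta^2 .$$

Therefore $\int\psi_{\tau_j}\le(1+1/n)^{n/2}\exp(n\zeta^2/(2\tau_j))\le e$. Apply Theorem 3.2 with $J'=\tilde J$. ∎

Let $\mu$ have mass 1 at $o$ and density $q_j$ on level $j$. By the acceptance rules in Step 1, the chain is reversible with respect to $\mu$. Its Dirichlet form is

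$$\mathcal E(g)=\int\kappa_0(u)\,[g(0,u)-g(o)]^2\,du+\sum_{j=1}^N\iint\kappa_j(u,v)\,[g(j,v)-g(j-1,u)]^2\,du\,dv,$$

where

$$\kappa_0(u)=\tfrac12\min\{q_0(u),\varphi_{\tau_0}(u)\},\qquad\kappa_j(u,v)=\tfrac12\varphi_{\tau_{j-1}-\tau_j}(u-v)\min\{q_{j-1}(u),q_j(v)\}.$$

The next theorem is the main step. It holds for every $c$ and does not require the chain to mix rapidly.

**Theorem 5.1** Fix $c$ and $t^*\in\operatorname{Sol}(c)$. With probability at least $1/(32(N+1))$, a single excursion lists a point within distance $\varepsilon$ of $t^*$.

**Proof** Let $B=\{(N,u):\|u-t^*\|\le\varepsilon\}$, and let $g$ be as in Lemma 2.3(ii). We must bound $\mathcal E(g)$ from below. Define

$$f_0(u)=\varphi_{\tau_0}(u-t^*),\qquad f_j(u,v)=\varphi_{\tau_j}(v-t^*)\,\varphi_{\tau_{j-1}-\tau_j}(u-v)\quad(1\le j\le N).$$

The marginals of $f_j$ are $\varphi_{\tau_{j-1}}(u-t^*)$ and $\varphi_{\tau_j}(v-t^*)$. Since $g(o)=0$, the following sum telescopes:

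$$\int f_0\,[g(0,u)-g(o)]+\sum_{j=1}^N\iint f_j\,[g(j,v)-g(j-1,u)]=\int\varphi_{\tau_N}(v-t^*)\,g(N,v)\,dv .$$

Under $\varphi_{\tau_N}$, the mean of $\|z\|^2$ is at most $n\tau_N/\gamma\le\varepsilon^2/2$. By Markov's inequality the right side is at least $1/2$. The Cauchy–Schwarz inequality then gives

$$\frac14\le\mathcal E(g)\Big(\int\frac{f_0^2}{\kappa_0}+\sum_{j=1}^N\iint\frac{f_j^2}{\kappa_j}\Big). \tag{5}$$

We bound each term by Lemma 5.1(i) and the inequality $1/\min\{a,a'\}\le1/a+1/a'$. For the first term,

$$\int\frac{f_0^2}{\kappa_0}\le2+2\int\frac{\varphi_{\tau_0}(u-t^*)^2}{\varphi_{\tau_0}(u)}\,du=2+2e^{\|t^*\|_D^2/\tau_0}\le2+2e<8 .$$

For $j\ge1$, write $\tau=\tau_{j-1}$ and $\tau'=\tau_j$, and translate by $t^*$. Then

$$\iint\frac{f_j^2}{\kappa_j}\le2+2\iint\frac{\varphi_{\tau'}(v)^2\,\varphi_{\tau-\tau'}(u-v)}{\varphi_\tau(u)}\,du\,dv .$$

A linear change of variables reduces the last integral to the case $D=I$, where it factors over the coordinates. In one dimension $\varphi_{\tau'}^2=(4\pi\tau')^{-1/2}\varphi_{\tau'/2}$. So each factor equals

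$$(4\pi\tau')^{-1/2}\int\frac{\varphi_{\tau-\tau'/2}(u)}{\varphi_\tau(u)}\,du=(4\pi\tau')^{-1/2}\,\tau\sqrt{4\pi/\tau'}=\frac{\tau}{\tau'} .$$

Hence $\iint f_j^2/\kappa_j\le2+2(\tau/\tau')^n=6$. The bracket in (5) is therefore at most $8(N+1)$, and the theorem follows. ∎

**Theorem 5.2** Let $c$ have a continuous density with $W<\infty$, and put $\ell=\ln(2n\Lambda R/(\gamma\varepsilon))$. With probability at least $1-\eta$, the list produced by Algorithm 4.1 contains a point within $\varepsilon$ of every solution of (3). The expected number of evaluations is

$$O\big(W\,n^4\ell^3\ln(\bar W/\eta)\big).$$

The probability and the expectation are over $c$ and the random choices of the algorithm.

**Proof** Given $c$, the excursions are independent. By Theorem 5.1, a given solution is missed with probability at most $\eta/\bar W$. By Theorem 3.3, the expected number of missed solutions is at most $\eta$.

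By Lemmas 2.3(i) and 5.1(ii), the expected length of an excursion is at most $1+e(N+1)W$. So the expected number of steps is $O(WN^2\ln(\bar W/\eta))$, with $N=O(n\ell)$. Each step needs at most one new value of $\tilde J$. Since $\zeta\ge\sqrt\gamma\,\varepsilon/(2n)$, this takes $O(n^2\ell)$ evaluations by Lemma 3.2. ∎

**Theorem 5.3** Let $K$ and $F$ be as in Assumption 3.1, and suppose that (4) holds with a positive semidefinite matrix $D_0$ whose eigenvalues form the vector $d$. Let $c\sim N(\bar c,s^2I)$. Then $\mathbb E\,\#\operatorname{Sol}(c)\le Q$.

Moreover, run Algorithm 4.1 with

$$\gamma=\frac{s}{R\sqrt n},\qquad D=D_0+\gamma I,\qquad\bar W=(1+4R\|D\|/s)^n .$$

With probability at least $1-\eta$ it lists a point within $\varepsilon$ of every solution. The expected number of evaluations is $Q$ times a polynomial in $n$, $\ln(2+(L+\|D_0\|)R/s)$, $\ln(R/\varepsilon)$ and $\ln(1/\eta)$.

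**Proof** The set $\operatorname{Sol}(c)$ does not depend on $\gamma$. The first claim therefore follows from Theorem 3.3 and Lemma 3.3 by letting $\gamma\downarrow0$. For the stated value of $\gamma$, Lemma 3.3 gives $W\le e^4Q$ and $W\le\bar W$. Now apply Theorem 5.2. ∎

**Theorem 5.4** Let $A\in\mathbb R^{n\times n}$ be any matrix, with defects $d$. Let $R\ge s>0$, $\eta\in(0,1/2]$ and $b\sim N(\bar b,s^2I)$, where $\bar b$ is arbitrary.

(i) The expected number of solutions of (1) with $\|x\|\le R$ is at most $Q=M(4Rd/s)$.

(ii) There is a randomized algorithm that returns only exact solutions of (1). With probability at least $1-\eta$ it returns all those with $\|x\|\le R$. Its expected number of operations is $Q$ times a polynomial in $n$, $\ln(R/s)$, $\ln(2+\|A\|)$ and $\ln(1/\eta)$.

**Proof** We have $U^Tb\sim N(U^T\bar b,s^2I)$, so (i) follows from Lemma 3.1 and Theorem 5.3.

For (ii), apply Theorem 5.3 with failure probability $\eta/2$ and

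$$\varepsilon=\frac{\eta s}{n\,2^{n+1}(1+\|A\|)} .$$

For each listed point $u$, form $S=\operatorname{diag}(\operatorname{sign}(Vu))$. If $A-S$ is nonsingular, compute $x=(A-S)^{-1}b$. Return $x$ if it solves (1) and $\|x\|\le R$. The cost is as stated.

It remains to show that no solution is lost in this rounding. Every solution satisfies $(A-S)x=b$ for one of the $2^n$ diagonal matrices $S$ with diagonal entries $\pm1$. Almost surely, $b$ lies outside the range of every singular matrix $A-S$.

If $A-S$ is nonsingular, each row of its inverse has norm at least $1/(1+\|A\|)$. Each coordinate of $(A-S)^{-1}b$ is then Gaussian with standard deviation at least $s/(1+\|A\|)$. It lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon(1+\|A\|)/s$.

By a union bound, with probability at least $1-\eta/2$ every solution $x$ has $\min_i|x_i|>\varepsilon$. In that case $\|u-V^Tx\|\le\varepsilon$ implies that $Vu$ has the signs of $x$, so $x$ is returned. ∎

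**Remark 5.1** Theorem 5.3 also applies to quadratic programs. To minimize $\frac12t^THt-c^Tt$ over $K$, take $F(t)=Ht$ and let $D_0$ be the negative part of the symmetric matrix $H$. All stationary points of the perturbed problem, including its global minimizers, are then located to accuracy $\varepsilon$. The scheme of Vavasis (1992) needs no perturbation, but its cost is a power of $1/\varepsilon$ whose exponent grows with the number of negative eigenvalues. Here the dependence on $\varepsilon$ is polylogarithmic, and the negative eigenvalues enter through their sizes.

## 6. Lower Bounds

We construct three families of equations. In the first two, $\delta\in(0,1]$ is the only nonzero defect, $r\ge2048s$ is a length scale, and $a=\delta r/s$. Each of these two has a set $X$ of solutions, depending on $b$, such that

$$\mathbb E\,\#X\ge1+\frac a{1024},\qquad\mathbb E\sum_{x\in X}\|x\|^2\le768\,r^2\,\mathbb E\,\#X . \tag{6}$$

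**Problem 1** ($a<512$). In this case $\delta<1/4$. Let

$$O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad A=O\begin{pmatrix}0&2\\1-\delta&0\end{pmatrix}O,\qquad\bar b=O\begin{pmatrix}r\\0\end{pmatrix}.$$

The singular values of $A$ are $2$ and $1-\delta$. In the variables $(t,v)=Ox$ and $\beta=Ob$, equation (1) becomes

$$2v-\max\{|t|,|v|\}=\beta_1,\qquad(1-\delta)t-\tfrac12(|t+v|-|t-v|)=\beta_2 .$$

The first equation determines $v$ as a continuous function of $t$, with $|v|\le|\beta_1|+|t|/2$. Let $f(t)$ be the resulting left side of the second equation. Then

$$\operatorname{sign}(t)f(t)\ge|t|/4-|\beta_1| .$$

Hence a solution always exists, and every solution satisfies $\|x\|\le5(|\beta_1|+|\beta_2|)\le8\|b\|$.

Suppose that $|\beta_2|<\delta\beta_1$. For $|t|\le\beta_1$ we have $v=\beta_1$ and $f(t)=-\delta t$. So $f(-\beta_1)>\beta_2>f(\beta_1)$, and there are at least three solutions. This event contains the event $\{\beta_1\ge r,\ |\beta_2|<\delta r\}$, which has probability $\frac12\mathbb P(|\xi|<a)$ for a standard normal $\xi$.

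Let $X$ be the whole solution set. The function $a\mapsto\mathbb P(|\xi|<a)$ is concave, so

$$\mathbb E\,\#X\ge1+\mathbb P(|\xi|<a)\ge1+a/1024 .$$

Almost surely $\#X\le4$. Therefore $\mathbb E\sum_{x\in X}\|x\|^2\le256(r^2+2s^2)\le768r^2$. This proves (6).

**Problem 2** ($a\ge512$). Let $m=\lfloor\log_2a\rfloor-7\ge2$, $\alpha=\sqrt\delta$ and $\beta=\sqrt{2-2\delta}$. In the unknowns $x=(z,y_0,\dots,y_{m-1})$, consider

$$\begin{aligned}(1+\alpha^2)z+\alpha\beta y_{m-1}-|z|&=b_z,\\ \alpha\beta z+\beta^2y_{m-1}-|y_0|&=b_0,\\ y_{i-1}-|y_i|&=b_i\qquad(1\le i<m).\end{aligned}$$

The last equations form the usual tent-map chain. Up to permutations, $A$ is the direct sum of an identity matrix and a symmetric $2\times2$ matrix with trace $3-\delta$ and determinant $2-2\delta$. Its singular values are therefore $2,1,\dots,1,1-\delta$.

Put $p_0=(\beta/\alpha)b_z-b_0$, and $p_i=-b_i$ for $i\ge1$. For $z>0$ the system is equivalent to

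$$|y_0|=p_0,\qquad|y_i|=p_i+y_{i-1},\qquad z=b_z/\delta-(\beta/\alpha)y_{m-1}. \tag{7}$$

Let $P_{-1}=0$, $P_i=p_0+\dots+p_i$ and $g_i=p_i-P_{i-1}$. Set $\lambda=2s\sqrt{2/\delta}$, and choose $\bar b$ so that

$$\mathbb Eb_z=2^{m+5}s,\qquad\mathbb Eg_i=(i+1)\lambda .$$

The variance of $g_i$ is $s^2(2/\delta-1+i)\le(i+1)\lambda^2/4$. Thus the inequalities $0<g_i<2(i+1)\lambda$ fail with probability at most $e^{-2(i+1)}$. With probability at least $3/4$, they hold for all $i$ and also $|b_z-\mathbb Eb_z|<2^{m+4}s$.

Assume this event. The recursion $P_i=2P_{i-1}+g_i$ gives $P_i<2^{i+3}\lambda$. Choose the signs of $y_0,\dots,y_{m-1}$ arbitrarily and solve (7) in order. By induction $0<g_i\le|y_i|\le P_i$, so every choice of signs is feasible. Further,

$$(\beta/\alpha)|y_{m-1}|<\sqrt{2/\delta}\;2^{m+2}\lambda=2^{m+4}s/\delta .$$

Hence $0<z<2^{m+6}s/\delta$. Also $\|y\|<2^{m+3}\lambda\le2^{m+5}s/\delta$. We obtain $2^m$ solutions of norm at most $2^{m+7}s/\delta\le r$.

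Let $X$ be the set of solutions of norm at most $r$. Then

$$\mathbb E\,\#X\ge\tfrac34\,2^m\ge1+2^{m-1}\ge1+a/512,$$

and (6) follows.

**Theorem 6.1** Let $d\in(0,1]^k$ and $R\ge2^{17}s\sqrt k$. There are a vector $\bar b$ and a matrix $A$ of order at most $k\log_2(R/s)$, with $\|A\|=2$ and with nonzero defects exactly $d_1,\dots,d_k$, such that for $b\sim N(\bar b,s^2I)$,

$$\mathbb E\,\#\{x:\ Ax-|x|=b,\ \|x\|\le R\}\ge\tfrac12M(2^{-16}Rd/s).$$

**Proof** Let $w$ attain the maximum in $M(2^{-16}Rd/s)$, and put $r_i=\max\{Rw_i/64,\,2048s\}$. Then $\sum r_i^2\le R^2/2048$. For each $i$ take Problem 1 or Problem 2 with $\delta=d_i$ and $r=r_i$, and form the direct sum. Each block has order at most $\log_2(R/s)$.

Let $X$ be the product of the corresponding sets $X_i$. These sets are independent, so (6) gives

$$\mathbb E\,\#X=\prod_i\mathbb E\,\#X_i\ge M(2^{-16}Rd/s)$$

and

$$\mathbb E\sum_{x\in X}\|x\|^2\le768\sum_ir_i^2\;\mathbb E\,\#X\le\tfrac12R^2\,\mathbb E\,\#X .$$

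So the points with $\|x\|>R$ contribute at most half of $\mathbb E\,\#X$. ∎

**Remark 6.1** Some perturbation is necessary in Theorem 5.4. At $b=\bar b$, Problem 2 has at least $2^{n-1}$ solutions, although its only defect may be arbitrarily small. Scaling $\bar b$ places them in any prescribed ball about the origin.

**Problem 3.** Fix $k\ge2$. Take a 3-CNF formula in $\nu$ variables, with no repeated clause and no repeated variable in a clause. Split the variables into $k-1$ groups of size $m=\lceil\nu/(k-1)\rceil$, adding dummy variables if necessary. For each group introduce unknowns $y_0,\dots,y_{m-1}$ and the equations

$$-|y_0|=-2,\qquad2y_{i-1}-|y_i|=-2\cdot8^i\quad(1\le i<m). \tag{8}$$

Perturb each right-hand side by at most 1. By induction, (8) then has exactly one solution for each sign pattern, and $8^i\le|y_i|\le3\cdot8^i$. We read the signs as truth values.

For a clause $C$ let $\ell_C=1-\sum(|y|\pm y)/2$, where the sum runs over the literals of $C$ with their signs. The number of violated clauses is then

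$$T=\sum_C(\ell_C+|\ell_C|)/2 .$$

This formula has absolute values on two levels: the $|y|$ on level 1 and the $|\ell_C|$ on level 2. For each absolute value $|\ell|$ on level $j$, add unknowns $p,p'$ and the equations

$$\Gamma(p-\theta^j\ell)-|p'|=0,\qquad2p'-|p|=0. \tag{9}$$

In the later parts of the formula, use $2p'/\theta^j$ in place of $|\ell|$. Here $\Gamma\ge2$ and $\theta=1/(2n)$, where $n$ is the total number of unknowns. Let $\tilde T$ be the resulting affine expression for $T$. Finally add an unknown $z$ and the equation

$$\tfrac12-\tilde T-|z|=0 . \tag{10}$$

After the constants are moved to the right, (8)–(10) form an AVE with data $A,\bar b$ and $n=\operatorname{poly}(\nu)$.

**Theorem 6.2** Suppose that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{c_0\nu})$. Fix $k\ge2$. Consider rational data $A,\bar b,R,s$ in which $A$ has at most $k$ singular values below 1, together with access to the digits of $b\sim N(\bar b,s^2I)$.

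Then no randomized Turing machine decides, for all such data and with error probability at most $1/4$, whether (1) has a solution with $\|x\|\le R$, in expected time $(R/s)^{c_0k/7}$ times a polynomial in the length of the data.

**Proof** We first count the small singular values in Problem 3. Modify $k$ rows of $A$: give the first equation of each group the linear part $2y_{m-1}$, and give (10) the linear part $2z$. Up to a permutation of rows, the new matrix is $A'=\Delta(I-Z)$. Here $\Delta$ is diagonal with entries in $\{2,\Gamma\}$, and the entries of $Z$ are at most $\theta$ in absolute value.

Thus $\|Z\|\le1/2$ and $\sigma_{\min}(A')\ge1$. The matrices $A$ and $A'$ agree on a subspace of codimension at most $k$. So $A$ has at most $k$ singular values below 1.

Next let $0<\epsilon<1/4$ and $s=\epsilon/(10n)$. With probability at least $0.99$, all components of $b-\bar b$ are at most $\epsilon$ in absolute value. Assume this event. For a given value of $\ell$, the perturbed pair (9) has a unique solution by Proposition 2.1. It satisfies

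$$|p'|\le|\ell|+1,\qquad\big|2p'-\theta^j|\ell|\big|\le\epsilon+(|\ell|+2)/\Gamma .$$

There are only two levels. Hence some choice $1/\epsilon=\operatorname{poly}(\nu)$ and $\Gamma=8^m\operatorname{poly}(\nu)$ gives $|\tilde T-T|\le1/4$ for every sign pattern. The perturbed equation (10) can then be solved for $z$ exactly when $T=0$.

So the AVE is solvable if and only if the formula is satisfiable. All its solutions have norm at most some $R=8^m\operatorname{poly}(\nu)$. Since $k/(k-1)\le2$,

$$(R/s)^{c_0k/7}\le2^{6c_0\nu/7}\operatorname{poly}(\nu).$$

Run the supposed machine, sampling the digits of $b$ on demand, and stop it at 100 times its bound on expected time. This decides 3-SAT with error probability below $1/3$ in time $O(2^{c_0\nu})$, a contradiction. ∎

## 7. Conclusion

With a Gaussian perturbation of the right-hand side, the condition that the singular values exceed 1 can be replaced by a bound that holds for every matrix. The quantity $M(4Rd/s)$ controls both the expected number of solutions of norm at most $R$ and the cost of computing all of them exactly. When $R/s$ exceeds a fixed multiple of $\sqrt k$, this quantity is sharp for every list of $k$ defects, up to absolute constants.

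Two questions remain open. The first is whether finding one solution is as hard as listing all of them when there are many small defects. The second is whether equations that are uniquely solvable for every $b$, and have a bounded number of defects, can be solved in polynomial time without perturbation.
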